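\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\G}{{\mathfrak G}}
\newcommand{\bg}{{\mathbf g}}
\DeclareMathOperator{\dis}{dis}

\title{An amenable group of isometries of a bounded convex metric space without common approximate fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Amenable groups of isometries of bounded complete Busemann spaces have common approximate fixed points. We show that this fails if only the distance to a point is assumed to be convex. Grigorchuk's group acts by isometries on a bounded, complete, uniquely geodesic space with convex distance functions so that every point is moved at least a fixed distance by one of the four generators. In contrast, for every isometric action of this group on a bounded $W$-hyperbolic space, a Halpern-type iteration yields common approximate fixed points. We also characterize the countable groups whose isometric actions on bounded convex metric spaces always have common approximate fixed points. Among countable groups, this class lies strictly between the elementary amenable and the amenable ones.
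\end{abstract}

\section{Introduction}

Let $X$ be a metric space equipped with a convexity mapping, and let $(T_m)_{m\in\N}$ be nonexpansive self-mappings of $X$. Most methods for finding a common fixed point begin by producing a sequence $(x_n)$ with $d(x_n,T_mx_n)\to 0$ for every $m$. Firmino and Leu\c stean \cite{FirLeu25} obtain such sequences, with explicit rates, from the generalized viscosity approximation method (genVAM)
\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n,
\]
where $f$ is a contraction and the mappings $T_m$ are linked by resolvent-like inequalities. They work in $W$-hyperbolic spaces. Banach space arguments remain available there because of axiom (W4), a convexity inequality for the distance between two geodesics.

For a single mapping one can dispense with (W4) by changing the iteration. Goebel and Kirk \cite{GoeKir83} proved that the Krasnoselskii iteration is asymptotically regular in bounded spaces of hyperbolic type, where the only convexity inequality is Takahashi's axiom (W1) on the distance to a point. The rate $O(n^{-1/2})$ of Cominetti, Soto and Vaisman \cite{ComSotVai14} also rests on (W1); see \cite[Section 4]{FogCol25}. This raises the question whether, for families of mappings too, a better iteration can always make up for the absence of (W4).

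We answer this negatively, using families whose members are linked by a group law. An amenable group of affine isometries of a bounded convex subset of a normed space has common approximate fixed points, by the averaging argument behind Day's theorem \cite{Day61}. The same holds for amenable groups of isometries of bounded complete Busemann spaces: one replaces averages over F\o lner sets by the equivariant contracting barycenters of Es-Sahib and Heinich \cite{EsSHei99} and Navas \cite{Nav13}. Our main result (Theorem \ref{main} and Corollary \ref{grigorchuk}) is that without (W4) such points need not exist. It gives a bounded, complete, uniquely geodesic space satisfying (W1)--(W3), and four isometries of it generating a group of subexponential growth, such that
\[
\inf_{x\in X}\ \max_{1\le m\le 4}d(x,T_mx)>0 .
\]

Section \ref{positive} contains positive results for isometric actions on bounded spaces. In $W$-hyperbolic spaces, blocks of genVAM steps with constant $f$ give rates of asymptotic regularity for countable left-orderable amenable groups. This also covers their quotients, which include the group in our counterexample. Under (W1) alone, blocks of Krasnoselskii steps suffice for all countable elementary amenable groups. In Section \ref{chains} we prove an obstruction for finitely generated groups that contain their own direct square. The space is constructed in Section \ref{space}. In Section \ref{results} we deduce the main theorem, together with a characterization of the countable groups for which (W1) suffices (Theorem \ref{characterization}).

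The starting point of the proofs is the observation in \cite{ComSotVai14} that distances between Krasnoselskii--Mann iterates are bounded by the probability that two independent random walkers fail to meet. We show that, under (W1), such probabilities determine whether common approximate fixed points must exist. The interleaving in Proposition \ref{elementary} resembles the random walks in varying dimensions of Benjamini, Pemantle and Peres \cite{BenPemPer96}, and descent along an embedding $K\times K\to K$ is a standard device for branch groups. The key new step is the product estimate of Proposition \ref{product}.

We write $\N^*=\N\setminus\{0\}$ and $[m;n]=\{m,\ldots,n\}$. The identity of a group is $1$, and $\delta_c$ is the point mass at $c$. The symbols $K^r$ and $F^r$ always denote Cartesian powers.

\section{Preliminaries}

\subsection{Convex metric spaces and $W$-hyperbolic spaces}

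Let $(X,d)$ be a nonempty metric space and $W:X\times X\times[0,1]\to X$. Consider the following axioms, for all $x,y,z,w\in X$ and $\lambda,\lambda'\in[0,1]$:
\begin{align*}
(W1)\quad & d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\
(W2)\quad & d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|d(x,y),\\
(W3)\quad & W(x,y,\lambda)=W(y,x,1-\lambda),\\
(W4)\quad & d(W(x,z,\lambda),W(y,w,\lambda))\le(1-\lambda)d(x,y)+\lambda d(z,w).
\end{align*}
We call $X$ a \emph{convex metric space} \cite{Tak70} if (W1) holds, a \emph{space of hyperbolic type} \cite{GoeKir83} if (W1)--(W3) hold, and a \emph{$W$-hyperbolic space} \cite{Koh05} if all four hold; see \cite[Section 3]{Leu09}. Busemann spaces are the uniquely geodesic $W$-hyperbolic spaces. We write $(1-\lambda)x+\lambda y$ for $W(x,y,\lambda)$. A subset is convex if it is closed under $W$. Since convex subsets inherit the axioms, we consider only mappings of the whole space.

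\subsection{Asymptotic regularity for group actions}

Let a group $\Gamma$ act by isometries on a pseudometric space $(X,d)$. If $X$ has a convexity mapping, we do not require the action to preserve it. For a finite nonempty $F\subseteq\Gamma$, put
\[
\dis_F(x)=\max_{g\in F}d(gx,x).
\]
The action has \emph{common approximate fixed points} if $\inf_{x}\dis_F(x)=0$ for every such $F$.

A \emph{rate of convergence} of a nonnegative sequence $s_n\to0$ is a function $\varphi:\N\to\N$ with $s_n\le\frac1{k+1}$ whenever $n\ge\varphi(k)$. A sequence $(x_n)$ is \emph{$g$-asymptotically regular} (with rate $\varphi$) if $d(gx_n,x_n)\to0$ (with rate $\varphi$). For countable $\Gamma$, common approximate fixed points exist if and only if some sequence is $g$-asymptotically regular for all $g\in\Gamma$.

\subsection{Amenable groups}\label{groups}

A countable group is amenable if and only if it has a \emph{F\o lner sequence}, that is, finite nonempty sets $A_n$ with $|gA_n\triangle A_n|/|A_n|\to0$ for every $g$. By the Day--Reiter criterion, this holds if and only if its action on the probability vectors in $\ell^1(\Gamma)$ has common approximate fixed points. We use the following known results.
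\begin{enumerate}
\item[(G1)] The elementary amenable groups form the smallest class that contains the finite and the abelian groups and is closed under extensions and directed unions \cite{Cho80}.
\item[(G2)] Let $\mathbb F$ be the free group of countably infinite rank. In the compact space of normal subgroups $N$ of $\mathbb F$, the set of those for which $\mathbb F/N$ is elementary amenable is not Borel \cite{WesWil17}.
\item[(G3)] The first Grigorchuk group $\G$ is an infinite torsion group generated by four involutions. It has subexponential growth, hence is amenable. It has a subgroup $K$ of finite index that contains a subgroup isomorphic to $K\times K$. See \cite{Gri84} and \cite[Chapter VIII]{Har00}.
\item[(G4)] The group $\G$ is a quotient of a finitely generated group of subexponential growth that admits a left-invariant total order \cite{Gri85,GriMac93}.
\end{enumerate}

\section{Quantitative asymptotic regularity results}\label{positive}

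In this section $\Gamma$ acts by isometries on a convex metric space $X$ of diameter at most $M\in\N^*$.

\subsection{A Halpern-type iteration in $W$-hyperbolic spaces}

Assume that $\Gamma$ has a left-invariant total order, and fix $u\in X$. For $A=\{a_1<\cdots<a_N\}\subseteq\Gamma$, put $t=1/N$ and
\[
S_{a,t}(x)=a\big(tu+(1-t)a^{-1}x\big),\qquad S_A=S_{a_N,t}\circ\cdots\circ S_{a_1,t}.
\]
Thus $S_A$ consists of $N$ genVAM steps, followed by $a_N$. These steps have $f\equiv u$, step size $t$ and mappings $a_1^{-1},a_2^{-1}a_1,\ldots,a_N^{-1}a_{N-1}$.

\begin{theorem}\label{halpern}
Assume that $X$ is $W$-hyperbolic and that $\Gamma$ is countable, left-ordered and amenable, with F\o lner sequence $(A_n)$. Let $x_0\in X$ and $x_{n+1}=S_{A_n}x_n$. Then, for every $g\in\Gamma$, $(x_n)$ is $g$-asymptotically regular with rate
\[
\Phi_g(k)=\sigma_g(4M(k+1)-1)+\lceil\log_2(2M(k+1))\rceil,
\]
where $\sigma_g$ is a rate of convergence of $|gA_n\triangle A_n|/|A_n|$.
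\end{theorem}
\begin{proof}
By (W4), $S_{a,t}$ is $(1-t)$-Lipschitz, so $S_A$ is $\frac12$-Lipschitz. By (W1), $S_{a,t}$ moves each point by at most $tM$. Deleting one factor from a composition of these mappings therefore changes its values by at most $tM$. Deleting from $S_A$ and $S_{gA}$ the factors indexed outside $A\cap gA$ leaves the same composition, hence
\[
d(S_{gA}x,S_Ax)\le M|gA\triangle A|/|A|.
\]
As the order is left-invariant, $gS_A=S_{gA}g$. Consequently $s_n=d(gx_n,x_n)$ satisfies
\[
s_{n+1}\le\tfrac12s_n+M|gA_n\triangle A_n|/|A_n|.
\]
With $n_0=\sigma_g(4M(k+1)-1)$, this gives $s_{n_0+p}\le2^{-p}M+\frac1{2(k+1)}$ for all $p\in\N$.
\end{proof}

\subsection{A Krasnoselskii-type iteration in convex metric spaces}

For $g\in\Gamma$ and a finite sequence $\bg=(g_1,\ldots,g_N)$ in $\Gamma$, define
\[
R_gx=\tfrac12x+\tfrac12gx,\qquad R_\bg=R_{g_1}\circ\cdots\circ R_{g_N}.
\]
Let $e_j,e_j'$ be independent and uniform in $\{0,1\}$. Consider the random walk
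\[
h_0=h,\qquad h_j=g_j^{-e_j}h_{j-1}g_j^{e_j'},
\]
and let $p(\bg,h)$ be the probability that $h_j\ne1$ for all $j\in[0;N]$.

\begin{lemma}\label{walk}
For all $x\in X$ and $h\in\Gamma$, $d(R_\bg x,hR_\bg x)\le Mp(\bg,h)$.
\end{lemma}
\begin{proof}
We use induction on $N$. The claim is clear if $N=0$ or $h=1$. Otherwise let $y=R_{(g_2,\ldots,g_N)}x$. Applying (W1) twice and using that $\Gamma$ acts by isometries, we get
\[
d(R_{g_1}y,hR_{g_1}y)\le\frac12\sum_{e=0}^1d(h^{-1}g_1^ey,R_{g_1}y)\le\frac14\sum_{e,e'=0}^1d\big(y,g_1^{-e}hg_1^{e'}y\big).
\]
By the induction hypothesis, the last expression is at most $Mp(\bg,h)$.
\end{proof}

Call $\Gamma$ \emph{absorbing} if, for every finite $F\subseteq\Gamma$ and $\varepsilon>0$, there is $\bg$ with $p(\bg,h)<\varepsilon$ for all $h\in F$.

\begin{proposition}\label{elementary}
Every elementary amenable group is absorbing. Some countable absorbing group is not elementary amenable.
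\end{proposition}
\begin{proof}
For $\Z$, repeat a generator and use the recurrence of the lazy simple random walk. For a finite group, repeat a list of all its elements. From any position, each pass through the list reaches $1$ with probability at least $4^{-|\Gamma|}$. Directed unions of absorbing groups are clearly absorbing. By (G1) and the structure of finitely generated abelian groups, it remains to treat extensions.

Suppose that $H$ is normal in $\Gamma$ and that $H$ and $\Gamma/H$ are absorbing. Given $F$ and $\varepsilon$, choose $g_1,\ldots,g_N$ whose images in $\Gamma/H$ work for the image of $F$ and $\varepsilon/2$. Put
\[
\bg=(\mathbf w_0,g_1,\mathbf w_1,\ldots,g_N,\mathbf w_N),
\]
where the sequences $\mathbf w_j$ in $H$ are chosen successively, as follows. A walk started in $F$ has only finitely many possible positions at the beginning of $\mathbf w_j$. We require $p(\mathbf w_j,h)<\varepsilon/2$ for all such positions $h$ lying in $H$.

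The image of the walk in $\Gamma/H$ does not move during the blocks $\mathbf w_j$. Hence, with probability greater than $1-\varepsilon/2$, the walk begins some block $\mathbf w_j$ in $H$. It then reaches $1$ during the first such block with conditional probability greater than $1-\varepsilon/2$. Thus $\Gamma$ is absorbing.

For the second assertion we argue as \cite{WesWil17} does for amenability. For fixed $\bg$ and $h$ in $\mathbb F$, the value of $p(\bg,h)$ in $\mathbb F/N$ depends only on which of finitely many elements belong to $N$. So the set of $N$ with $\mathbb F/N$ absorbing is a $G_\delta$ set, and (G2) applies.
\end{proof}

\begin{theorem}\label{krasnoselskii}
Let $\Gamma=\{T_0,T_1,\ldots\}$ be countable and absorbing, for example elementary amenable. There are finite sequences $\bg_n$, independent of $X$ and of the action, such that $x_{n+1}=R_{\bg_n}x_n$ is $T_m$-asymptotically regular with rate $\Psi_m(k)=\max\{m+1,M(k+1)\}$, for all $m\in\N$ and $x_0\in X$.
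\end{theorem}
\begin{proof}
Choose $\bg_n$ with $p(\bg_n,T_m)\le\frac1{n+1}$ for all $m\le n$, and apply Lemma \ref{walk}.
\end{proof}

The rates in both theorems count blocks of steps. We make no claim about the lengths of the blocks.

\section{Equivariant Markov chains}\label{chains}

A \emph{$\Gamma$-chain of length $n$} consists of nonempty $\Gamma$-sets $E_0,\ldots,E_n$ and, for $t<n$ and $x\in E_t$, finitely supported probability measures $P_x$ on $E_{t+1}$. We require that $P_{gx}=gP_x$ and that the action on $E_n$ be free.

A \emph{trajectory} from $x\in E_t$ is a Markov chain $\xi_t=x,\xi_{t+1},\ldots,\xi_n$ with these transition probabilities. For $x,y\in E_t$, let $\rho(x,y)$ be the probability that independent trajectories from $x$ and $y$ differ at every time in $[t;n]$. Then $\rho(x,x)=0$, $\rho$ is the discrete metric on $E_n$, and
\begin{equation}\label{recursion}
\rho(x,y)=\sum_{c,c'}P_x(c)P_y(c')\rho(c,c')\qquad(x\ne y\in E_t,\ t<n).
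\end{equation}

The function $\rho$ is a $\Gamma$-invariant pseudometric on each $E_t$. Indeed, the triangle inequality is trivial if two of the three points coincide, and otherwise it follows from \eqref{recursion} by backward induction. For points of a chain, $\dis_F$ is computed with $\rho$.

Every point of a chain has a finite stabilizer. This is because the stabilizer preserves the set of possible endpoints of a trajectory, a finite nonempty subset of the free $\Gamma$-set $E_n$.

\subsection{Chains of bounded length}

In the rest of this section, $K$ is an infinite group with a finite symmetric generating set $F\ni1$. We put $m=|F|$, $\gamma=1-1/m$ and
\[
D_n=\inf\{\dis_F(x)\mid x\text{ is a point of a $K$-chain of length at most }n\}.
\]
By discarding initial levels, we may always assume that $x\in E_0$.

\begin{lemma}\label{Dn-positive}
For all $n\in\N$, $D_n\ge(4m)^{-n}$.
\end{lemma}
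\begin{proof}
Clearly $D_0=1$. Let $x\in E_0$ in a chain of length $n\ge1$, and put $\varepsilon=\dis_F(x)$. Let $\xi,\xi',\xi''$ be independent with law $P_x$. As the stabilizer of $x$ is finite, some $s\in F$ moves $x$. By \eqref{recursion},
\[
\E\rho(\xi,\xi')\le\E\rho(\xi,s\xi'')+\E\rho(s\xi'',\xi')\le2\varepsilon.
\]
For every $g\in F$ we have $\E\rho(g\xi,\xi')\le2\varepsilon$. This follows from \eqref{recursion} if $gx\ne x$, and from the last display if $gx=x$. Therefore $\E\rho(g\xi,\xi)\le4\varepsilon$, and $D_{n-1}\le\E\dis_F(\xi)\le4m\varepsilon$. The claim follows by induction.
\end{proof}

\subsection{Direct powers}

The next result turns a point that is almost fixed by $F^r$ into a point whose displacement under $F$ is exponentially smaller, without increasing the length of the chain. The idea is that one pair of trajectories has to meet after translation by most of the $m^r$ elements of $F^r$. Their projections to the factors must then meet and separate exponentially often. Doob's upcrossing inequality allows this only if the separations are small.

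\begin{proposition}\label{product}
Let $r\in\N^*$ satisfy $\gamma^r\le\frac1{8m}$. Let $x$ be a point of a $K^r$-chain of length at most $n$, and assume that $\eta=\dis_{F^r}(x)\le\frac14$. Then
\[
D_n\le64m^2r\gamma^r\eta.
\]
\end{proposition}
\begin{proof}
Let $x\in E_0$, let $\ell\le n$ be the length of the chain, and write $D=D_n>0$.

\medskip\noindent
\textbf{Step 1: projections.} For $i\in[1;r]$, let $H_i$ be the kernel of the $i$-th projection $K^r\to K$, and let $\pi_i$ send a point to its $H_i$-orbit. The sets $\pi_i(E_t)$, with the image transition probabilities, form a $K$-chain of length $\ell$. Denote its pseudometric by $\rho_i$. Since $\pi_i$ maps trajectories to trajectories,
\begin{equation}\label{projection}
\rho_i(\pi_iy,\pi_iy')\le\rho(y,y').
\end{equation}

Let $(\xi_t)$ and $(\xi_t')$ be independent trajectories from $x$, and use the filtration that they generate. For $g\in F^r$, $i\in[1;r]$ and $a\in F$, define
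\begin{align*}
V_t&=\{g\in F^r\mid g\xi_s=\xi_s'\text{ for some }s\le t\},\\
Y_t^g&=\mathbf 1_{\{g\notin V_t\}}\,\rho(g\xi_t,\xi_t'),\\
Z_t^{i,a}&=\rho_i(a\pi_i\xi_t,\pi_i\xi_t').
\end{align*}
By \eqref{recursion}, $Y^g$ is a martingale with $Y_0^g=\rho(gx,x)\le\eta$, and $Z^{i,a}$ is a nonnegative submartingale. Moreover,
\begin{equation}\label{one-large}
\max_{a\in F}Z_t^{i,a}\ge D/2\qquad\text{for all }i,t.
\end{equation}
Otherwise $\rho_i(a\pi_i\xi_t,\pi_i\xi_t)\le Z_t^{i,a}+Z_t^{i,1}<D$ for all $a\in F$, contrary to the definition of $D$.

\medskip\noindent
\textbf{Step 2: meetings force upcrossings.} Say that $(i,a)$ is \emph{active} at time $t$ if, for some $s\le t$, we have $Z_s^{i,a}=0$ and $Z^{i,a}<D/2$ throughout $[s;t]$. Put
\[
Q_t=\{g\in F^r\mid(i,g_i)\text{ is active at time $t$ for every }i\}.
\]
By \eqref{one-large}, $|Q_t|\le(m-1)^r$. If $g\in F^r$ and $g\xi_t=\xi_t'$, then $g\in Q_t$.

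Let $N_t$ be the total number of upcrossings of $[0,D/2]$ completed by the $mr$ processes $Z^{i,a}$ up to time $t$. A pair ceases to be active only by completing an upcrossing. So $Q_{s-1}\subseteq Q_s$ whenever $N_s=N_{s-1}$. It follows that
\begin{equation}\label{counting}
|V_t|\le(N_t+1)(m-1)^r.
\end{equation}

Let $\tau$ be the first time at which $|V_t|\ge m^{r-1}/4$, with $\tau=\ell$ if there is none. We have
\[
\E|F^r\setminus V_\ell|=\sum_{g\in F^r}\rho(gx,x)\le m^r/4.
\]
By Markov's inequality, $|V_\ell|\ge m^r/2$ with probability at least $1/2$. On this event $|V_\tau|\ge m^{r-1}/4$, and \eqref{counting} gives $N_\tau\ge\frac{\gamma^{-r}}{4m}-1\ge\frac{\gamma^{-r}}{8m}$. Hence
\begin{equation}\label{many}
\E N_\tau\ge\frac{\gamma^{-r}}{16m}.
\end{equation}

\medskip\noindent
\textbf{Step 3: an upper bound on upcrossings.} At most $(m-1)^r\le m^{r-1}/8$ elements enter $V_t$ at any one time, so $|V_\tau|\le m^{r-1}/2$. Fix $(i,a)$. Of the $m^{r-1}$ elements $g\in F^r$ with $g_i=a$, at least half lie outside $V_\tau$. For each of these, \eqref{projection} gives $Z_\tau^{i,a}\le Y_\tau^g$. By optional stopping,
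\[
\E Z_\tau^{i,a}\le\frac2{m^{r-1}}\sum_{g\in F^r,\ g_i=a}\E Y_\tau^g\le2\eta.
\]
Doob's upcrossing inequality, applied to the submartingales stopped at $\tau$, now yields
\[
\frac D2\,\E N_\tau\le\sum_{i,a}\E Z_\tau^{i,a}\le2mr\eta.
\]
Together with \eqref{many}, this proves the proposition.
\end{proof}

\begin{theorem}\label{obstruction}
Assume that there is an injective homomorphism $\iota:K\times K\to K$. Then $\inf_nD_n>0$.
\end{theorem}
\begin{proof}
Choose $L\in\N^*$ such that every element of $\iota(F\times F)$ is a product of $L$ elements of $F$. Define injective homomorphisms $\iota_j:K^{2^j}\to K$ by
\[
\iota_0=\mathrm{id},\qquad\iota_{j+1}(g,g')=\iota(\iota_jg,\iota_jg').
\]
By induction, every element of $\iota_j(F^{2^j})$ is a product of $L^j$ elements of $F$. Since $\gamma^{2^j}$ decreases doubly exponentially, we can fix $j$ such that $r=2^j$ satisfies
\[
64m^2r\gamma^rL^j\le\tfrac12.
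\]
In particular $\gamma^r\le\frac1{8m}$. We claim that $D_n\ge c:=\frac1{4L^j}$ for all $n$.

Suppose that $D_n<c$. As $D_n>0$ by Lemma \ref{Dn-positive}, some $K$-chain of length at most $n$ has a point $x$ with $\dis_F(x)<\min\{2D_n,c\}$. Through $\iota_j$ this chain is a $K^r$-chain, and $\dis_{F^r}(x)\le L^j\dis_F(x)\le\frac14$. Proposition \ref{product} gives $D_n\le\frac12\dis_F(x)<D_n$, a contradiction.
\end{proof}

\section{A complete uniquely geodesic space}\label{space}

In this section $\Gamma$ is a nontrivial countable group.

\subsection{The construction}

Give $[0,1]^{\omega_1\times\R}$ the product Lebesgue measure, where $\omega_1$ is the first uncountable ordinal. The coordinates with first index $\beta$ form \emph{block $\beta$}. Let $\mathcal L$ be the set of $\Gamma$-valued random variables, modulo almost sure equality, with the metric
\[
d(x,y)=\Prob(x\ne y).
\]
It is complete, by the Borel--Cantelli lemma.

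We define increasing sets $X_\beta\subseteq\mathcal L$ for $\beta<\omega_1$, together with subsets called \emph{segments}. Each $X_\beta$ will have at most the cardinality of $\R$, and its points will depend only on the blocks below $\beta$.
\begin{itemize}
\item $X_0=\Gamma$ is the set of constants.
\item Consider all unordered pairs of distinct points $a,b\in X_\beta$ that lie on no common segment defined earlier. Order each pair and assign to it its own coordinate $U$ from block $\beta$. For $t\in[0,1]$, let $[a,b,t]$ equal $b$ on $\{U<t\}$ and $a$ elsewhere. These points form a \emph{segment of stage $\beta$}, and those with $0<t<1$ are its \emph{interior} points. Let $X_{\beta+1}$ be the union of $X_\beta$ and these segments.
\item For a limit ordinal $\beta$, let $X_\beta$ be the closure of $\bigcup_{\beta'<\beta}X_{\beta'}$.
\end{itemize}
Finally, put $X_\Gamma=\bigcup_{\beta<\omega_1}X_\beta$.

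On a segment $\sigma$ of stage $\beta$ with endpoints $a,b$, we have
\begin{equation}\label{along}
d([a,b,s],[a,b,t])=|s-t|d(a,b).
\end{equation}
If $y$ lies in $X_\beta$ or on another segment of stage $\beta$, then $U$ is independent of $(a,b,y)$, so
\begin{equation}\label{across}
d([a,b,t],y)=(1-t)d(a,y)+td(b,y)\ge\min\{t,1-t\}d(a,b).
\end{equation}
In particular, no such $y$ is interior to $\sigma$, and \eqref{across} holds for every $y\in X_{\beta+1}$ that is not interior to $\sigma$.

Any two distinct points of $X_\Gamma$ lie on exactly one segment. Existence is clear. If two segments share two points, these must be the endpoints of the one of higher or equal stage, and the construction excludes this unless the segments coincide. For $x\ne y$, let $W(x,y,\lambda)$ be the point between $x$ and $y$ on their segment at distance $\lambda d(x,y)$ from $x$. Put $W(x,x,\lambda)=x$.

\begin{proposition}\label{geometry}
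The space $X_\Gamma$ has diameter $1$, is complete and uniquely geodesic, and satisfies (W1)--(W3). Left multiplication on $X_0$ extends to an isometric action of $\Gamma$ on $X_\Gamma$. This action preserves each $X_\beta$, permutes the segments of each stage and has finite stabilizers.
\end{proposition}
\begin{proof}
The claim about the diameter and the axioms (W2) and (W3) are immediate.

\medskip\noindent
\textbf{Completeness.} Each $X_\beta$ is closed in $\mathcal L$, by induction; only the successor step needs proof. A convergent sequence in $X_{\beta+1}$ has a subsequence that lies in $X_\beta$, or on one segment, or in the interiors of pairwise distinct segments of stage $\beta$. Segments are compact by \eqref{along}. In the last case, \eqref{across} shows that the distance from the terms to $X_\beta$ tends to $0$. So the limit belongs to $X_{\beta+1}$ in all cases. Every sequence in $X_\Gamma$ lies in some $X_\beta$, hence $X_\Gamma$ is complete.

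\medskip\noindent
\textbf{Axiom (W1).} Fix a segment $\sigma$ of stage $\beta$. We show that $d(z,\cdot)$ is convex on $\sigma$ for every $z$. For $z\in X_{\beta+1}$ this follows from \eqref{along} and \eqref{across}. If $z$ is interior to a later segment with endpoints $a',b'$, then \eqref{across} expresses $d(z,\cdot)$ on $\sigma$ as a convex combination of $d(a',\cdot)$ and $d(b',\cdot)$. Convexity also passes to limits, so transfinite induction applies.

\medskip\noindent
\textbf{Uniqueness of geodesics.} The equality $d(x,z)+d(z,y)=d(x,y)$ holds exactly when $z\in\{x,y\}$ almost surely. In this case call $(x,z,y)$ \emph{aligned}. It suffices to prove, by induction on $\beta$, that every aligned triple in $X_\beta$ lies on a segment. This is clear if two of its points coincide, so we assume that they are distinct. There are no such triples in $X_0$.

For a triple in $X_{\beta+1}$, we use a further induction on the number of its points outside $X_\beta$. Suppose that one of them is interior to a segment $\sigma$ of stage $\beta$, with endpoints $a,b$ and coordinate $U$. If all three are interior to $\sigma$, we are done. Two cases remain.
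\begin{itemize}
\item Exactly one point is interior to $\sigma$. Conditioning on $U$ shows that the triple stays aligned when this point is replaced by $a$, and also when it is replaced by $b$. So $a$ and $b$ lie on the segment through the other two points, which must be $\sigma$.
\item Exactly two points are interior to $\sigma$. Conditioning on $U$ lying between their parameters gives an aligned triple formed, in some order, by $a$, $b$ and the third point. So the third point lies on $\sigma$.
\end{itemize}

For the limit step, fix $\beta'<\omega_1$. Let $x^\omega$ be the random variable obtained from $x$ by fixing the values $\omega$ of all blocks from $\beta'$ on. By Fubini's theorem,
\begin{equation}\label{fubini}
d(x,y)=\int d(x^\omega,y^\omega)\,d\omega.
\end{equation}
For every $x\in X_\Gamma$, we have $x^\omega\in X_{\beta'}$ for almost all $\omega$. Indeed, this holds on $X_{\beta'}$, and it passes from $a,b$ to $[a,b,t]$ at stages $\ge\beta'$. It passes to limits because $X_{\beta'}$ is closed and, by \eqref{fubini}, $\sum_nd(x_n,x)<\infty$ implies $x_n^\omega\to x^\omega$ for almost all $\omega$.

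Now let $\beta$ be a limit ordinal, and let $(x,z,y)$ be an aligned triple of distinct points of $X_\beta$. Measure the distance between triples by the sum of the three distances. Given $\varepsilon>0$, choose $\beta'<\beta$ and a triple $(x',z',y')$ in $X_{\beta'}$ at distance less than $\varepsilon$ from $(x,z,y)$. For almost all $\omega$, $(x^\omega,z^\omega,y^\omega)$ is an aligned triple in $X_{\beta'}$. By \eqref{fubini}, one of these triples is within $\varepsilon$ of $(x',z',y')$.

Hence $(x,z,y)$ is a limit of aligned triples $(x_n,z_n,y_n)$, each lying on a segment $\sigma_n$. For large $n$, the distance from $z_n$ to each endpoint of $\sigma_n$ is at least $c=\frac12\min\{d(x,z),d(z,y)\}$. If $n,k$ are large and $\sigma_n\ne\sigma_k$, then \eqref{across}, applied to the segment of higher or equal stage, gives $d(z_n,z_k)\ge c$. Since $(z_n)$ converges, $\sigma_n$ is eventually constant, and this segment contains $x,z,y$.

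\medskip\noindent
\textbf{The action.} Suppose that $\Gamma$ acts isometrically on $X_\beta$, permuting the segments of each earlier stage. Then it permutes the pairs of endpoints used at stage $\beta$. Extend the action affinely to the new segments; by \eqref{along} and \eqref{across} it remains isometric. At limit stages, extend by continuity. Finally, $\Prob(x=b)=1-d(x,b)$ for $b\in\Gamma$. The stabilizer of $x$ preserves the finite nonempty subset of $\Gamma$ on which this probability is maximal, so it is finite.
\end{proof}

\subsection{Approximation by chains}

Call $Z\subseteq X_\Gamma$ \emph{approximable} if, for all finite $Y\subseteq Z$, finite $F\subseteq\Gamma$ and $\varepsilon>0$, there are a $\Gamma$-chain and a mapping $\phi:Y\to E_0$ such that
\begin{equation}\label{approx}
\rho(g\phi(y),\phi(y'))\le d(gy,y')+\varepsilon\qquad(g\in F,\ y,y'\in Y).
\end{equation}

\begin{proposition}\label{approximable}
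The space $X_\Gamma$ is approximable.
\end{proposition}
\begin{proof}
For $X_0$, use the chain of length $0$ with $E_0=\Gamma$. Approximability passes to increasing unions and to closures. It remains to pass from $X_\beta$ to $X_{\beta+1}$.

A finite subset of $X_{\beta+1}$ lies in a set obtained from $X_\beta$ by adjoining finitely many orbits. We first adjoin the orbits of the midpoints of the relevant segments of stage $\beta$, and then those of the given points. So suppose that an invariant approximable set $Z$ has been reached, and that the next orbit is $\Gamma x$, where $x\notin Z$ is interior to a segment $\sigma$ of stage $\beta$.

An element of $\Gamma$ that preserves $\sigma$ acts on it as the identity or as the reflection. Hence an orbit meets the interior of $\sigma$ in at most two points, and if there are two, they are symmetric about the midpoint. In particular $Z\cap\sigma$ is finite. Let $a,b$ be the two neighbours of $x$ in $Z\cap\sigma$. Because midpoints are adjoined first, $x$ is the only point of $Z\cup\Gamma x$ strictly between $a$ and $b$.

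Write $x=W(a,b,t)$ and $\mu=(1-t)\delta_a+t\delta_b$. The measure $\mu$ is invariant under the finite stabilizer $\Lambda$ of $x$. By \eqref{along} and \eqref{across}, $d(x,y)=\sum_c\mu(c)d(c,y)$ for all $y\ne x$ in $Z\cup\Gamma x$. Therefore
\begin{align}
d(gx,y)&=\sum_c\mu(c)d(gc,y)&&(g\in\Gamma,\ y\in Z),\label{expand-one}\\
d(gx,x)&=\sum_{c,c'}\mu(c)\mu(c')d(gc,c')&&(g\notin\Lambda).\label{expand-two}
\end{align}

It suffices to prove \eqref{approx} for $Y=Y_0\cup\{x\}$, where $Y_0\subseteq Z$, and for symmetric $F$. Other points $hx$ of the orbit are then handled by setting $\phi(hx)=h\phi(x)$ and enlarging $F$. Choose a chain and a mapping $\phi$ for $Y_0\cup\{a,b\}$, $\Lambda F\Lambda$ and $\varepsilon$. Add a new initial level, the disjoint union of a copy of $E_0$ and of $\Gamma x$. Each point of the copy moves to its original with probability $1$, and
\[
P_{gx}=\frac1{|\Lambda|}\sum_{h\in\Lambda}\sum_c\mu(c)\,\delta_{gh\phi(c)}.
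\]
This is well defined and equivariant. Map $Y_0$ by $\phi$ into the copy of $E_0$, and put $\phi(x)=x$.

Distances within the copy are unchanged, and $\rho(gx,x)=0$ for $g\in\Lambda$. For $g\in F\setminus\Lambda$, \eqref{recursion}, the invariance of $\mu$ and \eqref{expand-two} give
\[
\rho(gx,x)\le\frac1{|\Lambda|^2}\sum_{h,h'\in\Lambda}\sum_{c,c'}\mu(c)\mu(c')d(ghc,h'c')+\varepsilon=d(gx,x)+\varepsilon.
\]
In the same way, \eqref{expand-one} gives $\rho(gx,\phi(y))\le d(gx,y)+\varepsilon$ for $g\in F$ and $y\in Y_0$. The remaining inequalities follow from the symmetry of $F$.
\end{proof}

\section{Common approximate fixed points}\label{results}

We first prove a converse to Proposition \ref{approximable}: the distances in a chain can be achieved, up to scaling and a small error, as upper bounds in every bounded convex metric space.

\begin{lemma}\label{realization}
Let $\Gamma$ act by isometries on a convex metric space $X$ of diameter at most $M$, and let $E_0,\ldots,E_n$ be a $\Gamma$-chain. For all $t\in[0;n]$, finite $Y\subseteq E_t$, finite $F\subseteq\Gamma$ and $\varepsilon>0$, there is $\psi:Y\to X$ such that
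\[
d(g\psi(y),\psi(y'))\le M\rho(gy,y')+\varepsilon\qquad(g\in F,\ y,y'\in Y).
\]
\end{lemma}
\begin{proof}
By choosing orbit representatives and enlarging $F$, we may assume that the points of $Y$ lie in different orbits. We use backward induction on $t$. For $t=n$, the action is free and any $\psi$ works.

Let $t<n$, and denote by $\Lambda_y$ the finite stabilizer of $y$. Apply the induction hypothesis to the union of the supports of the $P_y$, the union of the sets $\Lambda_{y'}F\Lambda_y$, and $\varepsilon$. This gives a mapping $\psi'$. By repeated use of $W$ and (W1), there are points $v_y\in X$ with
\[
d(z,v_y)\le\sum_cP_y(c)d(z,\psi'(c))\qquad(z\in X).
\]
The set
\[
C_y=\Big\{w\in X\ \Big|\ d(z,w)\le\max_{h\in\Lambda_y}d(z,hv_y)\text{ for all }z\in X\Big\}
\]
is convex, is invariant under $\Lambda_y$ and contains $v_y$. By Theorem \ref{krasnoselskii} for the finite group $\Lambda_y$, there is $\psi(y)\in C_y$ with $\dis_{\Lambda_y}(\psi(y))\le\varepsilon$.

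If $gy=y'$, then $y=y'$ and $g\in\Lambda_y$, so the required inequality holds. Otherwise,
\begin{align*}
d(g\psi(y),\psi(y'))&\le\max_{h\in\Lambda_y,\,h'\in\Lambda_{y'}}\sum_{c,c'}P_y(c)P_{y'}(c')\,d(gh\psi'(c),h'\psi'(c'))\\
&\le M\rho(gy,y')+\varepsilon.
\end{align*}
The last step uses the choice of $\psi'$, the invariance of each $P_y$ under $\Lambda_y$, and \eqref{recursion}.
\end{proof}

\begin{theorem}\label{characterization}
For a nontrivial countable group $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every isometric action of $\Gamma$ on a bounded convex metric space has common approximate fixed points.
\item[(ii)] The action of $\Gamma$ on $X_\Gamma$ has common approximate fixed points.
\item[(iii)] For every finite nonempty $F\subseteq\Gamma$ and $\varepsilon>0$, some $\Gamma$-chain has a point $x$ with $\dis_F(x)<\varepsilon$.
\end{enumerate}
\end{theorem}
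\begin{proof}
Proposition \ref{geometry} gives (i)$\Rightarrow$(ii). Proposition \ref{approximable} and Lemma \ref{realization}, applied to one-point sets, give (ii)$\Rightarrow$(iii) and (iii)$\Rightarrow$(i).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\Gamma$ be a countable group with a nontrivial finitely generated subgroup $K$ such that $K\times K$ embeds in $K$. Then $\Gamma$ acts by isometries on a complete uniquely geodesic space $X$ of diameter $1$, satisfying (W1)--(W3), in such a way that
\[
\inf_{x\in X}\dis_F(x)>0
\]
for some finite $F\subseteq\Gamma$.
\end{theorem}
\begin{proof}
The group $K$ is infinite. Let $F\ni1$ be a finite symmetric generating set of $K$. Every $\Gamma$-chain is a $K$-chain by restriction. By Theorem \ref{obstruction}, there is $c>0$ such that $\dis_F\ge c$ on all $\Gamma$-chains. Take $X=X_\Gamma$ and apply Propositions \ref{geometry} and \ref{approximable}.
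\end{proof}

\subsection{Examples}

\begin{corollary}\label{grigorchuk}
Let $T_1,\ldots,T_4$ be the standard generators of the Grigorchuk group $\G$.
\begin{enumerate}
\item[(i)] Every isometric action of $\G$ on a bounded $W$-hyperbolic space has common approximate fixed points.
\item[(ii)] On the bounded, complete, uniquely geodesic space $X_\G$ of hyperbolic type,
\[
\inf_{x}\max_{1\le m\le4}d(x,T_mx)>0.
\]
In particular, no sequence in $X_\G$ is $T_m$-asymptotically regular for all four values of $m$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem \ref{halpern} to the left-orderable amenable group from (G4), acting through its quotient $\G$. For (ii), the subgroup $K$ in (G3) is infinite and finitely generated, so the proof of Theorem \ref{main} applies. If each element of the resulting set $F$ is a product of at most $L$ standard generators, then $\dis_F(x)\le L\max_md(x,T_mx)$.
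\end{proof}

Any two of these four involutions generate a finite group, and hence do have common approximate fixed points in $X_\G$. Since $\G$ embeds in a finitely presented amenable group \cite{Gri98}, Theorem \ref{main} also gives a finitely presented amenable example.

\begin{corollary}
The class of countable groups with property (i) of Theorem \ref{characterization} strictly contains the countable elementary amenable groups and is strictly contained in the countable amenable groups.
\end{corollary}
\begin{proof}
The first assertion follows from Proposition \ref{elementary} and Theorem \ref{krasnoselskii}. The second follows from the Day--Reiter criterion and Corollary \ref{grigorchuk}.
\end{proof}

\begin{remark}
The usual hypothesis that a common fixed point exists does not restore asymptotic regularity. Let $p$ be a constant with a new value, fixed by $\G$. Repeat the construction with new coordinates, starting from $X_\G\cup\{p\}$ and counting the segments of $X_\G$ as earlier segments. The proof of Proposition \ref{geometry} gives a bounded, complete, uniquely geodesic space of hyperbolic type in which $p$ is a common fixed point and $X_\G$ is a closed convex invariant subset. An iteration built from $W$, the isometries and points of $X_\G$ never leaves $X_\G$. So it cannot be $T_m$-asymptotically regular for all $m$.
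\end{remark}

Two questions remain open. By \eqref{across}, the geodesics of $X_\G$ do not depend continuously on their endpoints, and we do not know whether there is a counterexample with continuous $W$. We also do not know whether Corollary \ref{grigorchuk}(i) holds for every amenable group when the isometries are not required to preserve $W$.

\begin{thebibliography}{99}

\bibitem{BenPemPer96} I. Benjamini, R. Pemantle, Y. Peres, Random walks in varying dimensions, J. Theoret. Probab. 9 (1996), 231--244.

\bibitem{Cho80} C. Chou, Elementary amenable groups, Illinois J. Math. 24 (1980), 396--407.

\bibitem{ComSotVai14} R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'ski\u\i--Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757--772.

\bibitem{Day61} M.M. Day, Fixed-point theorems for compact convex sets, Illinois J. Math. 5 (1961), 585--590.

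\bibitem{EsSHei99} A. Es-Sahib, H. Heinich, Barycentre canonique pour un espace m\'etrique \`a courbure n\'egative, S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 355--370.

\bibitem{FirLeu25} P. Firmino, L. Leu\c stean, Quantitative results on a generalized viscosity approximation method, arXiv:2512.09968.

\bibitem{FogCol25} K.R. Foglia, V. Colao, On the rate of asymptotic regularity of iterative methods for nonexpansive mappings in CAT(0) spaces and hyperbolic optimization, arXiv:2510.25363.

\bibitem{GoeKir83} K. Goebel, W.A. Kirk, Iteration processes for nonexpansive mappings, Contemp. Math. 21 (1983), 115--123.

\bibitem{Gri84} R.I. Grigorchuk, Degrees of growth of finitely generated groups and the theory of invariant means, Izv. Akad. Nauk SSSR Ser. Mat. 48 (1984), 939--985.

\bibitem{Gri85} R.I. Grigorchuk, On the growth degrees of $p$-groups and torsion-free groups, Mat. Sb. 126 (1985), 194--214.

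\bibitem{Gri98} R.I. Grigorchuk, An example of a finitely presented amenable group not belonging to the class EG, Mat. Sb. 189 (1998), 79--100.

\bibitem{GriMac93} R.I. Grigorchuk, A. Mach\`\i, On a group of intermediate growth that acts on a line by homeomorphisms, Mat. Zametki 53 (1993), 46--63.

\bibitem{Har00} P. de la Harpe, Topics in Geometric Group Theory, University of Chicago Press, 2000.

\bibitem{Koh05} U. Kohlenbach, Some logical metatheorems with applications in functional analysis, Trans. Amer. Math. Soc. 357 (2005), 89--128.

\bibitem{Leu09} L. Leu\c stean, Proof mining in metric fixed point theory and ergodic theory, arXiv:0903.1529.

\bibitem{Nav13} A. Navas, An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map, Ergodic Theory Dynam. Systems 33 (2013), 609--623.

\bibitem{Tak70} W. Takahashi, A convexity in metric space and nonexpansive mappings, I, K\=odai Math. Sem. Rep. 22 (1970), 142--149.

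\bibitem{WesWil17} P. Wesolek, J. Williams, Chain conditions, elementary amenable groups, and descriptive set theory, Groups Geom. Dyn. 11 (2017), 649--684.

\end{thebibliography}

\end{document}
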